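# Precision Matrix Estimation with Dense Confounding: Two Levels versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the graphical model of Geng, Kolar and Koyejo, in which the precision matrix given an observed confounder is a target plus a mean-zero nuisance. Their guarantee requires an $L_1$ bound on both terms. We ask whether the bound on the nuisance can be dropped when the data are Gaussian and well conditioned and the target has bounded degree. The answer depends on how many values the confounder takes. With two values and a nuisance of sufficiently small spectral norm, the minimax entrywise rate in dimension $p\ge n$ is $\min\{1,\sqrt{p\log p}/n\}$. With any fixed number of values from three on, or with a uniform confounder and a covariance that is smooth in spectral norm, consistent estimation is possible if and only if $p\le n^{1+o(1)}$. In these cases the minimax risk is $\exp\{-\Theta(\log n/\log(p/n))\}$, up to constant factors, for $p\ge ne^{\sqrt{\log n}}$. The same rate is attainable without any sparsity. The lower bound holds for every fixed positive bound on the spectral norm of the nuisance, however small.

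## 1 INTRODUCTION

Functional brain connectivity is often estimated by a sparse precision matrix, and the estimate can be distorted by head motion. Geng, Kolar and Koyejo [5] model this effect by letting the precision matrix depend on a recorded confounder $G$:
$$\Omega(g)=\Omega^0+R(g),\qquad \mathbb E R(G)=0. \tag{1}$$
For their joint nonparametric estimator (JNE) they state an entrywise error of order $(C_M+C_R)^2\sqrt{\log p}\,n^{-2/5}$. Here $C_M$ and $C_R$ bound the matrix $L_1$ norms of $\Omega^0$ and $R(g)$.

However, the two bounds are not equally natural. The first describes the network of interest. The second describes an artifact, and an artifact such as motion may touch every pair of regions. The authors of [5] observe that dense nuisance matrices make recovery harder, but leave open how much harder.

There is reason to hope that the bound on $R$ is unnecessary. A sparse difference of two dense precision matrices can be estimated without estimating either matrix [14], and the constraint $\mathbb ER(G)=0$ might allow a similar cancellation. We show that it does when the confounder has two levels, and that the benefit disappears with a third.

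Our contributions concern well-conditioned Gaussian models with a target of bounded degree.

- With three or more levels, or with a smooth dependence on a uniform confounder, the target is consistently estimable exactly when $p\le n^{1+o(1)}$. For $p\ge ne^{\sqrt{\log n}}$, sparsity of the target affects at most the constants in the logarithm of the risk.
- In the same settings, for $p\ge n^{1+\epsilon}$, no test distinguishes the empty graph from a graph with an edge of fixed strength. The continuous example satisfies all the distributional assumptions of [5] except the bound $C_R$.
- With two levels and weak confounding, the minimax entrywise rate for $p\ge n$ is $\min\{1,\sqrt{p\log p}/n\}$. For confounding of any strength, the target is consistently estimable in normalized Frobenius norm when $p\ge n$ and $p\log^3p=o(n^2)$.

Section 2 defines the problem and Section 3 reviews related models. Section 4 gives the two-level estimator. Section 5 states the results and proves the main lower bound, and Section 6 concludes. The remaining proofs are in the Supplements.

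## 2 GRAPHICAL MODELING WITH DENSE CONFOUNDERS

We observe $n$ independent copies of $(Z,G)$. Given $G=g$, the vector $Z\in\mathbb R^p$ is $N(0,\Sigma(g))$, and $\Omega(g)=\Sigma(g)^{-1}$ satisfies (1). Thus $\Omega^0=\mathbb E\,\Omega(G)$.

The law of $G$ is fixed and known. Either it has $K\ge2$ levels, with positive probabilities $\pi_1,\dots,\pi_K$, or it is uniform on $[0,1]$.

We write $|A|_\infty$ for the largest absolute entry, $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_{L_1}$ for the largest absolute column sum. The minimax risks over the class defined in Section 5.1 are
$$\mathfrak R_\infty=\inf_{\hat\Omega}\sup\mathbb E|\hat\Omega-\Omega^0|_\infty,\qquad \mathfrak R_F=\inf_{\hat\Omega}\sup\mathbb E\,p^{-1/2}\|\hat\Omega-\Omega^0\|_F .$$

## 3 RELATED MODELS

With finitely many levels, (1) is the decomposition into common and individual parts used by Lee and Liu [9]. They penalize both parts, as JNE does, following CLIME [3]. Without confounding, CLIME estimates a well-conditioned target of bounded degree at the entrywise rate $\sqrt{\log p/n}$.

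Differential network estimation is the closest setting that allows dense nuisance parameters. Zhao, Cai and Li [14] use the identity $\Sigma_1(\Omega_2-\Omega_1)\Sigma_2=\Sigma_1-\Sigma_2$, and our two-level estimator adapts their idea. Their target has few nonzero entries in total. Ours has Frobenius norm of order $\sqrt p$, which produces a different rate.

Another line of work estimates functionals of one dense inverse covariance matrix when $p>n$. For a known covariance, the rate $\sqrt p/n$ appears in variance estimation [4, 12]. For an unknown, well-conditioned covariance, Kong and Valiant [8] show that accuracy $\varepsilon$ for the unexplained variance takes about $p^{1-1/\log(1/\varepsilon)}$ samples. Lu [10] finds the exact minimax exponent for a regression coefficient when $p/n$ is bounded, and suggests $p=n^{1+o(1)}$ as the limit of consistency. Our upper bound for three or more levels uses the polynomial approximation method of [8].

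These lower bounds do not apply to (1) with a sparse target. In our model any one of the precision matrices is determined by the others up to a sparse matrix, and the two-level result shows that this coupling can greatly reduce the difficulty. Our task is to show that, with three levels, it does not.

## 4 DIRECT ESTIMATION WITH TWO LEVELS

Suppose $K=2$. Multiplying $\Omega^0=\pi_1\Omega_1+\pi_2\Omega_2$ by $\Sigma_1$ on the left and $\Sigma_2$ on the right gives
$$\Sigma_1\Omega^0\Sigma_2=\pi_1\Sigma_2+\pi_2\Sigma_1. \tag{2}$$
Let $S_1,S_2$ be independent sample covariance matrices from the two levels. For a fixed matrix $A$, the statistic
$$U(A)=\pi_1S_2+\pi_2S_1-S_1AS_2$$
is then unbiased for $\Sigma_1(\Omega^0-A)\Sigma_2$.

We compute $U_t$ from a fresh batch of data at each step $t$. For entrywise loss we use iterative thresholding, in the style of [2]:
$$A_t=\mathcal T_{\epsilon_t}\big(A_{t-1}+A_0\,U_t(A_{t-1})\,A_0\big). \tag{3}$$
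The map $\mathcal T_\epsilon$ symmetrizes its argument and then sets to zero all entries of size at most $\epsilon$. The matrix $A_0$ is a rough CLIME estimate. For Frobenius loss we replace thresholding by a convex projection. The tuning parameters are given in the Supplements and depend on the constants of the class.

## 5 LIMITS OF CONSISTENT ESTIMATION

### 5.1 ASSUMPTIONS

Fix $\Lambda\ge2$, an integer $d\ge2$, and $\rho,C_\Sigma>0$.

**Assumption 1.** All eigenvalues of every $\Sigma(g)$ lie in $[\Lambda^{-1},\Lambda]$.

**Assumption 2.** Each row of $\Omega^0$ has at most $d$ nonzero entries.

These imply $\|\Omega^0\|_{L_1}\le C_M:=\Lambda\sqrt d$. The next assumption replaces the $L_1$ bound on the nuisance.

**Assumption 3.** $\|R(g)\|\le\rho$ for all $g$.

**Assumption 4.** If $G$ is uniform, then $\|\Sigma'(g)\|\le C_\Sigma$ and $\|\Sigma''(g)\|\le C_\Sigma$ for all $g$.

Assumption 4 is stronger than the entrywise smoothness in [5]. Our lower bounds therefore also hold under entrywise smoothness, while our upper bound for uniform $G$ needs the stronger form.

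Constants $c,C$, and the meaning of "large $n$", depend only on $\Lambda,d,\rho,C_\Sigma$ and the law of $G$.

Two simple facts will be used. First, $\mathfrak R_\infty$ is nondecreasing in $p$, since we can append independent standard normal coordinates. Second,
$$\mathfrak R_F\le2\sqrt{2d}\,\mathfrak R_\infty .$$
Indeed, keeping the $d$ largest entries in each row of an estimate at most doubles its entrywise error, and leaves at most $2d$ nonzero errors per row.

### 5.2 MINIMAX RATES FOR $\Omega^0$

**Theorem 1.** Suppose that $G$ has $K\ge3$ levels or is uniform, and that Assumptions 1–4 hold. Put $\ell=\log n/\log(p/n)$. For large $n$ and all $p\ge ne^{\sqrt{\log n}}$,
$$e^{-C(1+\ell)}\le\mathfrak R_F\le2\sqrt{2d}\,\mathfrak R_\infty\le Ce^{-c\ell}.$$
The upper bound on $\mathfrak R_\infty$ holds without Assumptions 2 and 3. For any sequence $p=p_n$, each risk tends to zero if and only if $\limsup\log p/\log n\le1$.

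In words, knowing that the target is sparse and that the confounding is weak does not extend the range of dimensions in which the target can be estimated. The failure already occurs for a single edge.

**Theorem 2.** In the setting of Theorem 1, for every $\epsilon>0$ there is $\delta_\epsilon>0$ with the following property. If $p\ge n^{1+\epsilon}$, then for every test of
$$H_0:\Omega^0=I\qquad\text{against}\qquad H_1:\Omega^0_{12}=\delta_\epsilon,$$
the worst-case type I and type II errors sum to at least $1-O(n^{-\epsilon/2})$.

We may apply Theorem 2 in dimension $p_0=\lceil n^{1+\epsilon}\rceil$ and append independent coordinates. The resulting examples have $\|R(g)\|_{L_1}\le\rho\sqrt{p_0}$. Thus, for $p\ge n^{1+\epsilon}$, no estimator is uniformly consistent in the model of [5] once $C_R$ may be of order $n^{(1+\epsilon)/2}$.

**Theorem 3.** Suppose that $K=2$, that Assumptions 1–3 hold, and that $p\ge n$ with $n$ large. Put $\lambda=\sqrt{p\log p}/n$.

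(a) For every $\rho>0$, $\mathfrak R_\infty\ge c\min\{1,\lambda\}$.

(b) There is $\rho_0=\rho_0(d,\Lambda)>0$ such that $\mathfrak R_\infty\le C\min\{1,\lambda\}$ if $\rho\le\rho_0$.

(c) For every $\rho>0$, $\mathfrak R_F^2\le C\lambda\log n$.

For example, take $p=n^{3/2}$ and $\rho\le\rho_0$. The entrywise risk is of order $n^{-1/4}\sqrt{\log n}$ with two levels, and is bounded away from zero with three.

### 5.3 PROOF OF THE LOWER BOUND

Fix positive weights $\pi_1,\pi_2,\pi_3$ with sum one. For a word $u=u_1\cdots u_j$ in the letters $\{1,2,3\}$, write $|u|=j$ and $\Sigma_u=\Sigma_{u_1}\cdots\Sigma_{u_j}$, with $\Sigma_\emptyset=I$.

When $\Omega^0=I$, identity (2) is a linear relation among such products. Our first lemma shows, quantitatively, that three levels force no relation of any degree.

**Lemma 1.** There is $t_*\in(0,1/64]$ such that, for each $t\in(0,t_*]$, the following holds with $C$ depending only on $t$ and the weights. For every $m\ge1$ there are a dimension $D\le C^m$, a unit vector $e\in\mathbb R^D$, and symmetric matrices $\Omega_k=\Sigma_k^{-1}$ such that $\sum_k\pi_k\Omega_k=I$, $\|\Omega_k-I\|\le2t$, and
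$$\Big\|\sum_{|u|\le m}c_u\Sigma_ue\Big\|\ge C^{-m}\sum_{|u|\le m}|c_u|\qquad\text{for all real }(c_u).$$

This independence lets us move the target while keeping every vector $\Sigma_ue$ with $|u|\le m$ fixed. A dot denotes a derivative in $\eta$.

**Lemma 2.** In the setting of Lemma 1, there are $\delta\ge C^{-m}$ and smooth paths $\Omega_k(\eta)=\Sigma_k(\eta)^{-1}$, $0\le\eta\le\delta$, such that for every $\eta$ and $k$:

1. $\sum_k\pi_k\Omega_k(\eta)=I+\eta ee^\top$ and $\|\Omega_k(\eta)-I\|\le3t$;
2. $\dot\Sigma_k(\eta)\,\Sigma_u(\eta)\,e=0$ whenever $|u|<m$;
3. $\delta\sqrt D\,\|\dot\Sigma_k(\eta)\|_F\le1$.

*Proof.* Let $(s_1,s_2,s_3)=(0,1,-1)$. We have $|\langle e,\Sigma_ue\rangle|\le2^m$ for $|u|\le m$. By Lemma 1 and the Hahn–Banach theorem, there is a vector $w$ with $\|w\|\le C^m$ and
$$\langle w,\Sigma_ue\rangle=-s_{u_1}\langle e,\Sigma_ue\rangle,\qquad1\le|u|\le m.$$
Put $v_k=w+s_ke$ and $x_k=\Sigma_kv_k$. Then $x_k\perp\Sigma_ue$ for $|u|<m$.

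With $(\gamma_1,\gamma_2,\gamma_3)=(-1,\frac12,\frac12)$, we have $\sum_k\gamma_kv_kv_k^\top=ee^\top$. Define
$$\Omega_k(\eta)=\Omega_k+\eta\,\frac{\gamma_k}{\pi_k}\,v_kv_k^\top .$$
Since $\|v_k\|$ and $D$ are at most $C^m$, properties 1 and 3 hold for some $\delta\ge C^{-m}$, after enlarging $C$.

By the Sherman–Morrison formula, $\Sigma_k(\eta)-\Sigma_k$ is a multiple of $x_kx_k^\top$. Induction on $|u|$ gives $\Sigma_u(\eta)e=\Sigma_ue$ for $|u|\le m$. Since $\dot\Sigma_k(\eta)$ is also a multiple of $x_kx_k^\top$, property 2 follows. ∎

The next lemma shows that this path is nearly invisible once all directions orthogonal to $e$ are hidden among enough noise coordinates.

**Lemma 3.** Take the paths of Lemma 2 and any labels $k_1,\dots,k_N\in\{1,2,3\}$. Under $\mathbb E_\eta$, let the matrix $\mathbf Z$ have $N$ independent centered Gaussian rows, with covariances $\Sigma_{k_i}(\eta)\oplus I_{mq}$. Suppose that
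$$\tau:=48N/q\le1/4,\qquad\tau^{m-1}\le N^{-2}. \tag{4}$$
Let $F$ be measurable with values in $[0,1]$, and suppose $F(\mathbf ZO)=F(\mathbf Z)$ for every orthogonal $O$ that fixes $(e,0)$. Then
$$|\mathbb E_\delta F-\mathbb E_0F|\le4\sqrt\tau .$$

We now prove the lower bound in Theorem 1, together with Theorem 2.

**Step 1: reduction to three samples.** Let $p'=\lfloor p/3\rfloor$. Consider an auxiliary experiment with independent observations $y_i^{(k)}\sim N(0,\Omega_k^{-1})$ in $\mathbb R^{p'}$, for $i\le n$ and $k\le3$. Assume that $\|\Omega_k-I\|\le3t$, and that $M=\sum_k\pi_k\Omega_k$ has at most two nonzero entries per row. We use this experiment to simulate our model.

If $G$ has $K\ge3$ levels, merge them into three nonempty groups and let $\pi_k$ be the group probabilities. Draw $G_i$, and set $Z_i=y_i^{(k)}$ when $G_i$ lies in group $k$. The target is $M$.

If $G$ is uniform, take $\pi_k=1/3$ and define
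$$\varphi_k(g)=3^{-1/2}\big(1,\sqrt2\cos\vartheta_k,\sqrt2\sin\vartheta_k\big)^\top,\qquad\vartheta_k=2\pi(g+k/3).$$
These three vectors are orthonormal for each $g$, and $\int_0^1\varphi_k\varphi_k^\top\,dg=I_3/3$. Draw $G_i$ and set $Z_i=\sum_k\varphi_k(G_i)\otimes y_i^{(k)}$. Then
$$\Sigma(g)=I+\sum_k\varphi_k\varphi_k^\top\otimes(\Sigma_k-I),\qquad\Omega(g)=\sum_k\varphi_k\varphi_k^\top\otimes\Omega_k .$$
The target is $I_3\otimes M$. The function $\Sigma(g)$ is a trigonometric polynomial whose first two derivatives have norm $O(t)$.

In both cases we append standard normal coordinates to reach dimension $p$. Then $M$ is the leading principal block of $\Omega^0$, and $\|R(g)\|\le6t$. Fix $t\le t_*$ small enough that Assumptions 1–4 hold. It suffices to prove the lower bounds in the auxiliary experiment, which has $N=3n$ observations.

**Step 2: the prior.** Let $m=\lceil5\ell\rceil+1$, and take $D$, $\delta$ and the paths from Lemma 2. Put
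$$s=\lfloor p'/(4D)\rfloor,\qquad q=\lfloor p'/(2m)\rfloor .$$
Since $\ell\le\sqrt{\log n}$, for large $n$ we have $s\ge p'/(8D)$ and
$$\tau\le Cmn/p\le(n/p)^{1/2}.$$
Hence $\tau^{m-1}\le n^{-5/2}$, and (4) holds.

Let $e_j$ denote the coordinate vectors of $\mathbb R^{p'}$. For $b\le s$, put $e^{(b)}=(e_{2b-1}+e_{2b})/\sqrt2$. Let $\mathcal U$ be the span of the last $p'-2s$ coordinates. Choose mutually orthogonal subspaces $\mathcal U_0,\mathcal U_1,\dots,\mathcal U_s$ of $\mathcal U$, with $\dim\mathcal U_0=mq$ and $\dim\mathcal U_b=D-1$ for $b\ge1$. Identify $H_b=\mathbb Re^{(b)}\oplus\mathcal U_b$ isometrically with $\mathbb R^D$, so that $e^{(b)}$ corresponds to $e$.

For $\omega\in\{0,1\}^s$, let the $k$th precision matrix act as $\Omega_k(\delta\omega_b)$ on each $H_b$, and as the identity on the orthogonal complement of these spaces. Then
$$M=I+\delta\sum_b\omega_b\,e^{(b)}e^{(b)\top},\qquad M_{2b-1,2b}=\delta\omega_b/2 .$$
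Conjugate all three matrices by one Haar-distributed orthogonal map of $\mathcal U$. This does not change $M$. Let $\mathbb P_\omega$ be the resulting mixture law of the data.

**Step 3: indistinguishability.** Suppose $\omega$ and $\omega'$ differ only in position $b$. The expectation of a test under either mixture equals the expectation, under the unrotated law, of its average over the orthogonal maps of $\mathcal U$.

Under the unrotated law, the component of the data orthogonal to $H_b\oplus\mathcal U_0$ is independent of the rest, and its law does not depend on $\omega_b$. Integrating it out of the averaged test leaves a function to which Lemma 3 applies. Therefore
$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le4\sqrt\tau\le1/2. \tag{5}$$

Under the uniform prior on $\omega$, the expected absolute error for each entry $M_{2b-1,2b}$ is thus at least $\delta/8$. The Frobenius error is at least $s^{-1/2}$ times the sum of these $s$ absolute errors. Hence
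$$\mathfrak R_F\ge\frac\delta8\sqrt{\frac sp}\ge\frac{c\,\delta}{\sqrt D}\ge e^{-C(1+\ell)} .$$

For Theorem 2, use the fixed value $m=\lceil5/\epsilon\rceil+1$. Then $\delta$ does not depend on $n$, we have $\tau=O(n^{-\epsilon})$, and (4) holds for large $n$. Apply the first inequality of (5) to $\omega=0$ and $\omega'=(1,0,\dots,0)$, with $\delta_\epsilon=\delta/2$. ∎

## 6 CONCLUSION

Sparsity of the target cannot replace the sparsity assumption on the nuisance in the model of [5]. With three or more levels, or with a smooth dependence on a uniform confounder, the limit of consistency is $p=n^{1+o(1)}$, however weak the fixed bound on the confounding. Two levels are exceptional because of identity (2), and under weak confounding the limit becomes $p\log p=o(n^2)$.

We have not determined the best constants in the exponent of Theorem 1, or the rate for $n<p<ne^{\sqrt{\log n}}$. The entrywise rate for two levels under strong confounding also remains open.

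## Supplements

### Proof for Lemma 1

We first work with formal series, using the shift operators familiar from rational series [1]. We then realize the series on a truncated Fock space, a standard device in free probability [7].

Let $c_0=\min_k\pi_k/2$, and set
$$r_1=\frac{c_0}{\pi_1}(1,0),\qquad r_2=\frac{c_0}{\pi_2}(0,1),\qquad r_3=-\frac{c_0}{\pi_3}(1,1).$$
These vectors are pairwise linearly independent, have $\ell_1$ norm at most one, and satisfy $\sum_k\pi_kr_k=0$.

Let $P=\sum_uP_ua_u$ be a polynomial in noncommuting variables $a_1,a_2,a_3$, and write $\|P\|_1=\sum_u|P_u|$. Substitute
$$a_k=\sum_{j\ge1}(r_{k1}b_1+r_{k2}b_2)^j .$$
This gives a formal series $\tilde P=\sum_v\tilde P_vb_v$, indexed by words $v$ in $\{1,2\}$.

**Step 1: the series determines the polynomial.** We claim that, for a constant $C_1$ depending only on the weights,
$$\|P\|_1\le C_1^m\max_{|v|\le8m}|\tilde P_v|\qquad\text{whenever }\deg P\le m. \tag{6}$$

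Identify a word $u$ with the monomial $a_u$. Write $u'$ for $u$ with its first letter removed, and set $u_j=0$ for $j>|u|$. Put $r_0=0$.

For $\phi\in\mathbb R^2$, consider the shift that replaces each coefficient $\tilde P_v$ by $\phi_1\tilde P_{1v}+\phi_2\tilde P_{2v}$. The substituted series satisfy $a_k=(r_{k1}b_1+r_{k2}b_2)(1+a_k)$. The shift is therefore induced by the linear map on polynomials
$$u\mapsto\langle\phi,r_{u_1}\rangle(u+u'),\qquad\emptyset\mapsto0 .$$

Choose $\phi$ so that the four numbers $\alpha_k=\langle\phi,r_k\rangle$, $0\le k\le3$, are distinct. Choose $\psi$ linearly independent of $\phi$, and put $\beta_k=\langle\psi,r_k\rangle$. Let $X$ and $Y$ be the maps associated with $\phi$ and $\psi$. For a univariate polynomial $h$ and a nonempty word $u$, direct calculation gives
$$h(X)u=h(\alpha_{u_1})\,u+\alpha_{u_1}h[\alpha_{u_1},\alpha_{u_2}]\,u'+\text{shorter suffixes of }u,$$
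$$(XY-YX)u=(\beta_{u_1}\alpha_{u_2}-\alpha_{u_1}\beta_{u_2})(u'+u'').$$
Here $h[\cdot,\cdot]$ is the divided difference, and the second expression is zero when $|u|=1$.

Let $h_k$ be the cubic with $h_k(\alpha_l)=\mathbf 1\{k=l\}$ for $0\le l\le3$, and let $h_*(x)=\prod_{l=0}^3(x-\alpha_l)$. For $k,l\in\{1,2,3\}$ define
$$T_{kk}=\frac{(h_kh_*)(X)}{\alpha_kh_*'(\alpha_k)},\qquad T_{kl}=\frac{h_l(X)(XY-YX)h_k(X)}{\beta_k\alpha_l-\alpha_k\beta_l}\quad(k\ne l).$$
The last denominator is nonzero because $r_k$ and $r_l$ are independent. Each $T_{kl}$ has degree at most 8 in $X,Y$ and annihilates words of length at most one. By the two formulas above,
$$T_{kl}u=\mathbf 1\{u_1u_2=kl\}\,u'+\text{suffixes of length at most }|u|-2 .$$
The absolute coefficients of the remainder sum to at most a constant $C_0\ge1$, uniformly in $u$. Similarly, after enlarging $C_0$,
$$\big|(h_k(X)P)_\emptyset-P_k\big|\le C_0\sum_{|u|\ge2}|P_u|,\qquad k=1,2,3.$$

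Use the weighted norm $\|P\|_\theta=\sum_u\theta^{|u|}|P_u|$ with $\theta=24C_0$. The last two displays give
$$\|P\|_\theta\le|P_\emptyset|+\theta\sum_k|(h_k(X)P)_\emptyset|+\theta\sum_{k,l}\|T_{kl}P\|_\theta+\frac{12C_0}\theta\|P\|_\theta .$$
The final term equals $\frac12\|P\|_\theta$ and can be absorbed on the left.

A polynomial and its series have the same constant term. The first two terms on the right are therefore at most $C\max_{|v|\le3}|\tilde P_v|$. Each $T_{kl}P$ has lower degree than $P$. Its series coefficients of length at most $j$ are bounded by $C\max_{|v|\le j+8}|\tilde P_v|$. Induction on $m$ now proves (6) with $\|P\|_\theta$ on the left, and $\|P\|_1\le\|P\|_\theta$.

**Step 2: realization by symmetric matrices.** Take an orthonormal basis $f_v$ indexed by the words in $\{1,2\}$ of length at most $8m$. For $i=1,2$, let $J_i$ be the adjacency matrix of the graph joining $f_v$ to $f_{iv}$. This graph is a disjoint union of paths, so $\|J_i\|\le2$. If $|w|=|v|$, then $\langle f_v,J_wf_\emptyset\rangle=\mathbf 1\{w=v\}$.

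For complex $|z|\le1/4$, put
$$A_k(z)=\big(I-z(r_{k1}J_1+r_{k2}J_2)\big)^{-1}-I,\qquad F_v(z)=\langle f_v,P(A(z))f_\emptyset\rangle .$$
Then $\|A_k(z)\|\le1$, so $|F_v(z)|\le\|P\|_1$. The coefficient of $z^{|v|}$ in $F_v$ is $\tilde P_v$.

Let $L=16m$. By Cauchy's estimate, the Taylor polynomial of degree $L$ approximates $F_v$ on $[0,t]$ within $(4t)^L\|P\|_1$.

A polynomial of degree at most $L$ that is bounded by one at the points $i/L$, $0\le i\le L$, has all coefficients bounded by $8^L$. Indeed, Newton's forward formula bounds the sum of their absolute values by
$$\sum_{j=0}^L2^j\binom{L+j-1}j\le2^L\binom{2L}L\le8^L .$$
It follows that
$$t^{|v|}|\tilde P_v|\le8^L\Big(\max_{0\le i\le L}|F_v(ti/L)|+(4t)^L\|P\|_1\Big).$$
Combining this with (6) gives
$$\|P\|_1\le(8^{16}C_1t^{-8})^m\max_{v,i}|F_v(ti/L)|+\big(C_1(1024t)^8\big)^m\|P\|_1 .$$
Choose $t_*$ so that $C_1(1024t_*)^8\le1/2$. The last term can then be absorbed.

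Finally, set
$$\Omega_k=\bigoplus_{i=0}^L\Big(I-\frac{ti}L(r_{k1}J_1+r_{k2}J_2)\Big),\qquad e=\frac{(f_\emptyset,\dots,f_\emptyset)}{\sqrt{L+1}} .$$
The dimension is at most $(16m+1)2^{8m+1}$. We have $\sum_k\pi_k\Omega_k=I$ and $\|\Omega_k-I\|\le2t$. Moreover,
$$\|P(\Sigma_1-I,\Sigma_2-I,\Sigma_3-I)e\|\ge(L+1)^{-1/2}\max_{v,i}|F_v(ti/L)|\ge C^{-m}\|P\|_1 .$$
Rewriting $P$ in the variables $1+a_k$ multiplies its coefficient norm by at most $2^m$. This proves the lemma. ∎

### Proof for Lemma 3

We use rotation invariance to move a derivative into a block of noise coordinates, which gains a factor $\sqrt\tau$. We do this $m$ times, with a fresh block each time.

Convolution with a radial mollifier and multiplication by a radial cutoff both preserve invariance. By dominated convergence, we may therefore assume that $F$ is smooth with compact support.

Write $\mathbf Z=(Y,\Xi_1,\dots,\Xi_m)$, where $Y$ is $N\times D$ and the $\Xi_j$ are independent standard Gaussian $N\times q$ matrices. Fix $\eta$. Let $\mathcal S$ be the covariance operator of $Y$, which multiplies row $i$ by $\Sigma_{k_i}(\eta)$. Thus $\|\mathcal S\|\le2$ and $\|\mathcal S^{-1}\|\le2$.

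For a linear operator $\mathcal L$ on $\mathbb R^{N\times D}$ that is independent of $Y$, Gaussian integration by parts gives
$$\mathbb E[F\langle Y,\mathcal LY\rangle]=\mathbb E\langle\nabla_YF,\mathcal S\mathcal LY\rangle+\mathbb E[F\operatorname{Tr}(\mathcal S\mathcal L)]. \tag{7}$$
Applying this to the Gaussian score shows that
$$\frac d{d\eta}\mathbb EF=\mathbb E\langle\nabla_YF,\mathcal L_0Y\rangle,\qquad\mathcal L_0=\tfrac12\dot{\mathcal S}\mathcal S^{-1}.$$

**Step 1: one use of invariance.** Put $W_j=\Xi_j\Xi_j^\top$, $\nu=q-N-1$, and $Q_j=I-\nu W_j^{-1}$. Let $\Phi$ be a square-integrable $N\times D$ function of $(Y,\Xi_1,\dots,\Xi_{j-1})$ with $\Phi e=0$. We claim that
$$\mathbb E\langle\nabla_YF,\Phi\rangle=\mathbb E[F\langle Y,Q_j\Phi\rangle]. \tag{8}$$

Drop the index $j$. At a given data point, put $V=\Xi^\top W^{-1}\Phi$. Since $Ve=0$, the skew-symmetric matrix
$$\begin{pmatrix}0&-V^\top\\V&0\end{pmatrix}$$
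generates rotations that fix $(e,0)$. They move $(Y,\Xi)$ with velocity $(\Phi,-\Gamma W^{-1}\Xi)$, where $\Gamma=Y\Phi^\top$. Invariance of $F$ gives the pointwise identity
$$\langle\nabla_YF,\Phi\rangle=\langle\nabla_\Xi F,\Gamma W^{-1}\Xi\rangle .$$

The matrix $\Gamma$ does not depend on $\Xi$. We have $\langle\Xi,\Gamma W^{-1}\Xi\rangle=\operatorname{tr}\Gamma$, and differentiating $W^{-1}$ gives
$$\operatorname{div}_\Xi(\Gamma W^{-1}\Xi)=(q-N-1)\operatorname{tr}(\Gamma W^{-1}).$$
This is the calculation behind the Stein–Haff identity [6]. Integration by parts in $\Xi$ yields $\mathbb E[F\operatorname{tr}(\Gamma Q)]$, which is the right side of (8). To justify the integration, replace $W$ by $W+\varepsilon I$ and let $\varepsilon\downarrow0$, using $\mathbb E\|W^{-1}\|<\infty$.

**Step 2: iteration.** Let $Q_j$ act by left multiplication, and define $\mathcal L_j=\mathcal SQ_j\mathcal L_{j-1}$. The rows of $\mathcal L_jY$ lie in the span of the ranges of the matrices $\Sigma_u\dot\Sigma_k$ with $|u|=j$. By property 2 of Lemma 2, they are orthogonal to $e$ for $j<m$.

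We may therefore apply (8) and (7) alternately, ending with (8). This gives
$$\frac d{d\eta}\mathbb EF=\sum_{j=1}^{m-1}\mathbb E[F\operatorname{Tr}\mathcal L_j]+\mathbb E[F\langle Y,Q_m\mathcal L_{m-1}Y\rangle]. \tag{9}$$

**Step 3: second moments.** The inverse Wishart moments [11] give $\mathbb EQ_j=0$ and, with Kronecker deltas,
$$\mathbb E[(Q_j)_{ab}(Q_j)_{cd}]=\frac{2\delta_{ab}\delta_{cd}+\nu(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})}{(\nu+1)(\nu-2)} .$$
Since $q\ge192N$, it follows that
$$\mathbb EQ_j^2\preceq\frac{12N}qI=\frac\tau4I,\qquad\mathbb E(\operatorname{tr}Q_jB)^2\le\frac{16}q\|B\|_F^2$$
for every fixed $N\times N$ matrix $B$.

Let $\gamma=\max_k\|\dot\Sigma_k(\eta)\|_F$. Then $\|\mathcal L_0\|_F^2\le N\gamma^2$, and independence of the blocks gives $\mathbb E\|\mathcal L_j\|_F^2\le N\gamma^2\tau^j$.

Next, $\operatorname{Tr}\mathcal L_j=\operatorname{tr}(Q_jB_j)$, where $B_j$ is the partial trace of $\mathcal L_{j-1}\mathcal S$ over $\mathbb R^D$. This matrix is independent of $Q_j$ and satisfies $\|B_j\|_F^2\le4D\|\mathcal L_{j-1}\|_F^2$. Hence
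$$\mathbb E(\operatorname{Tr}\mathcal L_j)^2\le\tfrac43D\gamma^2\tau^j .$$

By the Cauchy–Schwarz inequality, the last term of (9) is at most
$$(2ND)^{1/2}\big(\tfrac12N\gamma^2\tau^m\big)^{1/2}=N\gamma\sqrt D\,\tau^{m/2}$$
in absolute value. Using (4), we obtain
$$\Big|\frac d{d\eta}\mathbb EF\Big|\le\gamma\sqrt D\,\big(3\sqrt\tau+N\tau^{m/2}\big)\le4\gamma\sqrt{D\tau}.$$
Integrate over $[0,\delta]$ and use property 3 of Lemma 2. ∎

### Proof for the Upper Bound in Theorem 1

All estimates below are finally clipped entrywise to $[-\Lambda,\Lambda]$. The bound is trivial for $\ell<20$, so assume $\ell\ge20$. Then $p\le n^{1.05}$.

Partition the range of $G$ into cells. Use the levels if $G$ is discrete, and $\lceil e^\ell\rceil$ equal intervals if it is uniform. Each cell $B$ has probability $\pi_B\ge cn/p$. Put $\bar\Sigma_B=\mathbb E[\Sigma(G)\mid G\in B]$. By Assumptions 1 and 4,
$$\Big|\Omega^0-\sum_B\pi_B\bar\Sigma_B^{-1}\Big|_\infty\le Ce^{-\ell}.$$

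Let $m=\lfloor\ell/10\rfloor$ and $r=\lceil40\log n\rceil$. Split the data into $mr$ batches of equal size $n'\ge n/\log^2n$. For a fixed cell, each batch gives an unbiased estimate of $\bar\Sigma_B$,
$$S=\frac1{n'\pi_B}\sum_i\mathbf 1\{G_i\in B\}Z_iZ_i^\top .$$
For unit vectors $x,y$ and large $n$,
$$\operatorname{Var}(x^\top Sy/\Lambda)\le\frac3{n'\pi_B}\le\kappa:=\frac{p^2}{n^3}.$$

From $m$ batches, form $V_j=(I-S_j/\Lambda)\cdots(I-S_1/\Lambda)$ for $j\le m$, with $V_0=I$. Estimate $\bar\Sigma_B^{-1}$ by $\Lambda^{-1}\sum_{j=0}^mV_j$. With $A=I-\bar\Sigma_B/\Lambda$, we have $\mathbb EV_j=A^j$ and $\|A\|\le1-\Lambda^{-2}$. The bias is therefore at most $\Lambda(1-\Lambda^{-2})^{m+1}\le Ce^{-c\ell}$.

Conditioning on earlier batches gives $\mathbb E\|V_jy\|^2\le(1+p\kappa)^j$. Also,
$$x^\top(V_j-A^j)y=\Lambda^{-1}\sum_{l=1}^jx^\top A^{j-l}(\bar\Sigma_B-S_l)V_{l-1}y$$
is a sum of martingale differences. Each entry of the estimate thus has variance at most
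$$m^3\kappa(1+p\kappa)^m\le m^32^mn^{-0.9}(p/n)^{3m}\le m^32^mn^{-0.6}\le n^{-1/2}.$$

Take entrywise medians of the $r$ independent estimates. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/n$ every median, in every cell, is within $2n^{-1/4}$ of the expectation of the estimate. Average the cells with weights $\pi_B$. Since $n^{-1/4}\le e^{-\ell}$ for large $n$, the risk is at most $Ce^{-c\ell}$.

For the last assertion of the theorem, suppose first that $p\le n^{1+o(1)}$. By monotonicity we may increase $p$ to $\max\{p,\lceil ne^{\sqrt{\log n}}\rceil\}$, and then $\ell\to\infty$. Otherwise $p\ge n^{1+\epsilon}$ along a subsequence, on which $\ell\le1/\epsilon$ and the lower bound applies. ∎

### Proof for Theorem 3

**Part (a).** Let $s=\lfloor p/2\rfloor$ and $q=p-s$. Draw $j$ uniformly from $\{1,\dots,s\}$. Draw $u$ with independent entries $\pm q^{-1/2}$ on the last $q$ coordinates and zeros elsewhere. Put $b^2=c_1\min\{1,\lambda\}$, $b_1=\pi_2b$ and $b_2=-\pi_1b$. Compare the null $\Omega_1=\Omega_2=I$ with
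$$\Omega_k=I+b_k^2e_je_j^\top-b_k(e_ju^\top+ue_j^\top).$$
For small $c_1$ these matrices satisfy the assumptions, and $\Omega^0=I+\pi_1\pi_2b^2e_je_j^\top$.

Condition on the labels $G_i$. The likelihood ratio for one observation at level $k$ is $\exp(b_kz_ju^\top z-b_k^2z_j^2/2)$. Take two independent draws $(j,u)$ and $(j',u')$, and put $x=\langle u,u'\rangle$. The null expectation of the product of their ratios is
$$(1-2b_k^2x)^{-1/2}\ \text{ if }j=j',\qquad(1-b_k^4x^2)^{-1/2}\ \text{ if }j\ne j'.$$
With $\beta=\sum_ib_{G_i}^2\le nb^2$, it follows that
$$1+\chi^2\le\mathbb Ee^{nb^4x^2}+s^{-1}\mathbb Ee^{\beta x+2nb^4x^2}.$$

The variable $x$ is an average of $q$ independent signs. Hence $\mathbb Ee^{ax}\le e^{a^2/(2q)}$, and $\mathbb Ee^{ax^2}\le(1-2a/q)^{-1/2}$ for $0\le a<q/2$. We have $nb^4/q\le2c_1^2$ and $\beta^2/q\le2c_1^2\log p$. The Cauchy–Schwarz inequality gives
$$1+\chi^2\le(1-4c_1^2)^{-1/2}+s^{-1}p^{2c_1^2}(1-16c_1^2)^{-1/4}\le5/4$$
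for small $c_1$ and large $p$. Le Cam's method yields $\mathfrak R_\infty\ge cb^2$.

**A noise bound for parts (b) and (c).** With probability at least $1-2e^{-cn}$, each level has at least $n_*=\lfloor n\min_k\pi_k/2\rfloor$ observations. We condition on this event. Both upper bounds are trivial when $\lambda\ge1$, so we may assume $p\le n^2$.

Suppose $S_1,S_2$ use $N$ observations each, where $\log p\le N\le p$, and let $A$ be fixed. We claim that, with probability at least $1-Cp^{-2}$,
$$\big|U(A)-\Sigma_1(\Omega^0-A)\Sigma_2\big|_\infty\le C(1+\|A\|)\frac{\sqrt{p\log p}}N. \tag{10}$$

We use two standard Gaussian bounds [13]. For fixed unit vectors $x,y$, we have $|x^\top(S_k-\Sigma_k)y|\le C\sqrt{\log p/N}$ with probability at least $1-2p^{-4}$. The $N\times p$ data matrix $\mathbf Z_2$ satisfies $\|\mathbf Z_2\|\le C\sqrt p$ with probability at least $1-2e^{-p}$. Together they give, for all $j$,
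$$\|S_2e_j\|\le N^{-1}\|\mathbf Z_2\|\,\|\mathbf Z_2e_j\|\le C\sqrt{p/N}.$$
Now write
$$S_1AS_2-\Sigma_1A\Sigma_2=(S_1-\Sigma_1)AS_2+\Sigma_1A(S_2-\Sigma_2).$$
Apply the first bound to each entry, conditioning on $S_2$ for the first term. A union bound and (2) prove (10).

**Part (b).** If $|X-\Omega^0|_\infty\le\epsilon$, then $\mathcal T_\epsilon X$ vanishes outside the support of $\Omega^0$. Its error is then at most $2\epsilon$ entrywise, and at most $2d\epsilon$ in the spectral and $L_1$ norms.

To initialize, compute a sample covariance $S$ from $\lfloor n_*/2\rfloor$ observations at level 1. With probability at least $1-Cp^{-2}$,
$$|S\Omega^0-I|_\infty\le\Lambda\rho_0+C_M|S-\Sigma_1|_\infty\le2\Lambda\rho_0 .$$
Choose any $P$ with $\|P\|_{L_1}\le C_M$ and $|SP-I|_\infty\le2\Lambda\rho_0$. As in [3], the identity
$$P-\Omega^0=\Omega^0(SP-I)+(I-\Omega^0S)P$$
gives $|P-\Omega^0|_\infty\le\epsilon_0:=4C_M\Lambda\rho_0$. Set $A_0=\mathcal T_{\epsilon_0}P$. Fix $\rho_0$ so small that
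$$\|A_0\Sigma_k-I\|\le\Lambda(2d\epsilon_0+\rho_0)\le\frac1{24d},\qquad k=1,2.$$

Run (3) for $t=1,\dots,T$ with $\epsilon_t=2^{-t}\epsilon_0$, using $N_t=\lfloor2^{t-T-2}n_*\rfloor$ fresh observations per level. Suppose inductively that $\Delta=A_{t-1}-\Omega^0$ has spectral norm at most $2d\epsilon_{t-1}$. The error before thresholding is
$$\Delta-(A_0\Sigma_1)\Delta(\Sigma_2A_0)+A_0\mathcal N_tA_0,$$
where $\mathcal N_t$ is the noise matrix bounded in (10).

The first two terms together have spectral norm at most $\frac3{24d}\cdot2d\epsilon_{t-1}=\epsilon_t/2$. Since $\|A_0\|_{L_1}$ is bounded, the last term has entries at most $C_22^{T-t}\lambda$ for a constant $C_2$.

Choose $T$ as the largest integer with $C_22^T\lambda\le\epsilon_0/2$. If $T<1$, then $\lambda\ge c$ and the claim is trivial. Otherwise every $N_t$ is at least $c\sqrt{p\log p}\ge\log p$, so (10) applies. The error before thresholding is at most $\epsilon_t$, which continues the induction. We conclude that
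$$|A_T-\Omega^0|_\infty\le2\epsilon_T\le8C_2\lambda .$$
The total failure probability is $O(p^{-2}\log n+e^{-cn})=O(\lambda)$. Clipping to $[-\Lambda,\Lambda]$ gives the bound in expectation.

**Part (c).** Let $\Pi$ be the Frobenius projection onto the convex set of symmetric matrices with $\|A\|_{L_1}\le C_M$. Start from $A_0=0$, use $T=\lceil\Lambda^4\log n\rceil$ equal batches, and iterate
$$A_t=\Pi\big(A_{t-1}+\Lambda^{-2}U_t(A_{t-1})\big).$$
The map $\Delta\mapsto\Sigma_1\Delta\Sigma_2$ is self-adjoint for the Frobenius inner product, with eigenvalues in $[\Lambda^{-2},\Lambda^2]$. Put $\beta=1-\Lambda^{-4}$ and $\Delta_t=A_t-\Omega^0$.

The absolute entries of $\Delta_t$ sum to at most $2pC_M$. The projection inequality and (10) therefore give
$$\|\Delta_t\|_F^2\le\beta\|\Delta_t\|_F\|\Delta_{t-1}\|_F+Cp\lambda T .$$
By the arithmetic–geometric mean inequality, $\|\Delta_t\|_F^2\le\beta\|\Delta_{t-1}\|_F^2+2Cp\lambda T$. Since $\beta^T\le1/n$, we obtain
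$$p^{-1}\|\Delta_T\|_F^2\le C\lambda\log n$$
outside an event of probability $O(p^{-2}\log n+e^{-cn})$. The normalized loss is always bounded, so part (c) follows. ∎
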